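# Limits of Stationary Robust Arc Sizing under Time-Varying Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust arc sizing makes a potential network feasible for all balanced scenarios within given node capacities, each treated as a steady state. We ask what this guarantees if the network stores mass and the loads move between these scenarios. Throughout, the network is passive, all loads are prescribed, and inertia is neglected. For the friction-dominated gas equations, the guarantee can fail completely. For every finite set of pipe sizes, every pressure range, and every ramp limit, we construct a tree with five pipes, three of them very long, on which every sizing is robustly feasible in the stationary sense but no sizing withstands all load profiles within the scenario set. If mass is stored only at the $n$ nodes and depends linearly on the potential, then potentials starting at rest move by at most $2^{n-1}-1$ times the largest stationary potential drop on an arc. This holds for all graphs and potential functions, and the constant is best possible. Relative to the largest stationary potential difference, the optimal factor is $n-1$ for linear potential functions. It is exponential in $n$ for the Weymouth law, even on trees with one entry and one exit. We also give a finite sufficient condition for transient feasibility of a pipe sizing.

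*2020 Mathematics Subject Classification.* 90B10, 90C17, 35K92, 35R02, 93B03.

*Key words and phrases.* Discrete arc sizing, Potential networks, Robust optimization, Transient gas flow, Linepack.

## 1. Introduction

Gas, hydrogen, and water networks are commonly planned with stationary potential-based flow models. Since future loads are unknown, a design is required to transport every balanced scenario that respects given node capacities. The scenarios are checked one at a time. In operation, however, they follow one another, and each starts from the distribution of mass that its predecessors have left behind. What a planner needs to know is whether the pressure bounds hold as long as the loads stay in the scenario set. This is the question that we study.

The stationary problem is well developed. In Robinius et al. (2019), discrete arc sizing on trees with infinitely many scenarios is reduced to a finite *feasible design set*, and the method is applied to a hydrogen network with storages. Filling levels are explicitly left out of that model. The same type of scenario set describes bookings in the European gas market. Their feasibility is characterized in Labbé et al. (2020), decided in polynomial time on a cycle in Labbé et al. (2021), and shown to be coNP-hard in general in Thürauf (2022). In Thürauf et al. (2024), robust designs on general graphs are computed by generating worst-case scenarios. For a survey, see Pfetsch et al. (2026).

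For transient flows, the closest result known to us is the monotonicity theorem of Misra et al. (2020), which extends the stationary theory of Vuffray et al. (2015). It states that ordered injections lead to ordered pressures, so that two extreme load profiles certify all profiles between them. This does not answer our question. Two distinct balanced scenarios are never ordered, and the componentwise maximum of the scenario set fills the network without bound. In Groß et al. (2018), the nonlinearity of the pressure loss is used to show that instationary flows can transport much more than stationary ones. There, gas may be buffered freely at the nodes, whereas in our setting the stored mass determines the pressure.

Our contribution is a comparison of the transient and the stationary worst case in two standard models. Let $\Delta$ be the largest stationary potential difference between two nodes, and let $\delta\le\Delta$ be the largest one across an arc. Let $E$ be the largest change of a potential that balanced loads within the capacities can cause in a passive network starting at rest.

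(a) If mass is stored along the pipes, as in the friction-dominated gas equations, then $E/\Delta$ is unbounded on a tree with five pipes as three of them become long. This holds for every fixed choice of pipe sizes and for arbitrarily slow load changes (Theorem 5.4). Consequently, there are instances of discrete arc sizing in which *all* sizings are feasible in the stationary sense and *none* is feasible in the transient sense (Theorem 5.5).

(b) If mass is stored at the $n$ nodes and depends linearly on the potential, then $E\le(2^{n-1}-1)\delta$ for all graphs, potential functions, and node volumes. The constant is optimal (Theorems 3.2 and 4.1). The upper bound extends to gas at the cost of the ratio of the pressure bounds.

(c) If the potential functions are linear as well, then $E\le(n-1)\Delta$, which is again optimal (Theorems 3.3 and 4.4). For the Weymouth law, the worst-case ratio $E/\Delta$ is $2^{\Theta(n)}$. This is already so on trees in which a single scenario is switched on and off (Theorem 4.5).

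The lower bounds use widely separated lengths or volumes. They show what cannot be deduced from a stationary certificate and do not predict the overshoot in a particular real network.

Related phenomena are known in other fields. Switched-capacitor converters multiply a voltage by a factor that is exponential in the number of capacitors; see Makowski and Maksimović (1995) and Starzyk et al. (2001). Our proof of Theorem 4.1 uses their doubling principle, although our networks contain no switches. For linear systems, Boyd and Doyle (1987) bound the peak gain by the $H_\infty$ gain times a factor that is linear in the state dimension. Theorem 3.3 is in this spirit, but compares with the stationary gain.

Section 2 introduces the model with nodal storage. Upper bounds for it are proved in Section 3 and lower bounds in Section 4. Section 5 treats storage along the pipes, and Section 6 concludes.

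## 2. Modeling and Basic Results

In this section, we recall the stationary setting and then add storage.

**2.1. Potential Networks.** Let $G=(V,A)$ be a connected digraph with $n\ge2$ nodes. A *sizing* assigns to each arc $a$ a potential function $\psi_a$, i.e., a continuous, odd, and strictly increasing bijection of $\mathbb R$. We write $\varphi_a:=\psi_a^{-1}$, and $(\operatorname{div}q)_v$ denotes the net outflow of $q\in\mathbb R^A$ at node $v$. Node capacities $\underline b_v\le0\le\bar b_v$ define the scenario set
$$B:=\Big\{b\in\mathbb R^V:\ \sum_{v\in V}b_v=0,\ \underline b\le b\le\bar b\Big\}.$$
For $b\in B$, the system
$$\operatorname{div}q^b=b,\qquad z^b_u-z^b_v=\psi_a(q^b_a),\quad a=(u,v)\in A,$$
determines the stationary flow $q^b$ uniquely and the stationary potentials $z^b$ up to a constant; see Collins et al. (1978). For $a=(u,v)$, we set
$$\delta_a:=\sup_{b\in B}|z^b_u-z^b_v|,\qquad \delta:=\max_{a\in A}\delta_a,\qquad \Delta:=\sup_{b\in B}\max_{u,v\in V}(z^b_u-z^b_v).$$
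All nodes have the same potential bounds $\underline\pi<\bar\pi$. Thus, a sizing is feasible for $B$ in the sense of Robinius et al. (2019) if and only if $\Delta\le\bar\pi-\underline\pi$.

**2.2. Time-Varying Scenarios.** A *load profile* is a measurable function $b\colon[0,T]\to B$. The network starts at rest, with the same potential everywhere. We shift the potentials so that this initial value is $0$.

Each node $v$ has a volume $w_v>0$. At potential $\pi_v$, it holds the mass $w_vm(\pi_v)$ in excess of its initial content. The *storage function* $m\colon\mathbb R\to\mathbb R$ has a uniformly continuous derivative and satisfies
$$m(0)=0,\qquad 1\le m'\le\kappa. \tag{1}$$
We speak of *linear storage* if $m(\pi)=\pi$, in which case $\kappa=1$. The *nodal model* is
$$w_v\frac{d}{dt}m(\pi_v)=b_v(t)-(\operatorname{div}q)_v,\qquad q_a=\varphi_a(\pi_u-\pi_v),\qquad \pi(0)=0. \tag{2}$$
Models of this form describe networks with tanks and lumped discretizations of pipelines; cf. Misra et al. (2020).

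**Example 2.1 (Hydrogen Networks).** Before the shift, potentials are squared pressures. With a flow-independent friction factor, pipes obey the *Weymouth law* $\psi_a(q)=\beta_aq|q|$. The density of an isothermal ideal gas is proportional to its pressure. After normalization, (1) therefore holds between the potential bounds, with $\kappa$ equal to the ratio of the pressure bounds. For the range of 70 to 95 bar considered in Robinius et al. (2019), this gives $\kappa<1.36$. We extend $m$ affinely beyond the bounds, which does not affect a trajectory before it first violates them.

**Definition 2.2.** The *excursion* $E$ of a network is the supremum of $|\pi_v(t)|$ over all load profiles, nodes, and times. A *safety factor* for a class of networks is a number $c$ such that $E\le c\Delta$ holds throughout the class.

If $c$ is a safety factor and $2c\Delta\le\bar\pi-\underline\pi$, then a network that starts midway between the bounds never violates them. A safety factor thus turns any stationary design method into a transient one.

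We need the following well-known comparison principle. Its proof only uses that the flow on an arc increases with the potential difference.

**Lemma 2.3.** *Let $\pi$ and $\tilde\pi$ solve the differential equation in (2) for the same load profile. If $\pi(t_0)\le\tilde\pi(t_0)$, then $\pi(t)\le\tilde\pi(t)$ for all $t\ge t_0$.*

*Proof.* Let $S(t):=\{v:\pi_v(t)>\tilde\pi_v(t)\}$. For almost all $t$, the derivative of $\sum_vw_v(m(\pi_v)-m(\tilde\pi_v))_+$ is the flow leaving $S(t)$ under $\tilde\pi$ minus the flow leaving it under $\pi$. This is nonpositive, because $\pi_u-\pi_v>\tilde\pi_u-\tilde\pi_v$ for $u\in S(t)$ and $v\notin S(t)$. □

In particular, solutions are unique. They exist locally by Carathéodory's theorem and globally by the bounds of the next section.

## 3. Existence of a Finite Safety Factor

We now show that the nodal model has a safety factor that depends only on $n$ and $\kappa$. To this end, we bound the mass of every node set by a concave function of its volume. This is a discrete form of the comparison of mass concentrations used for parabolic equations; cf. Bandle (1976). We write $w(S):=\sum_{v\in S}w_v$ and $W:=w(V)$.

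**Lemma 3.1.** *Let $F\colon[0,W]\to\mathbb R$ be concave with $F(0)=F(W)=0$. Suppose that for every $S\subseteq V$ and every arc $a$ joining a node $u\in S$ and a node $v\notin S$, the number $s=w(S)$ satisfies*
$$\frac{F(s)-F(s-w_u)}{w_u}-\frac{F(s+w_v)-F(s)}{w_v}\ \ge\ \kappa\delta_a. \tag{3}$$
*Then $E\le\max\{F'(0),-F'(W)\}$.*

*Proof.* Define
$$M_S(t):=\sum_{v\in S}w_vm(\pi_v(t)),\qquad e(t):=\max_{S\subseteq V}\big(M_S(t)-F(w(S))\big).$$
The function $e$ is absolutely continuous and $e(0)=0$. For almost all $t$, we have $e'(t)=M_S'(t)$ for every maximizing set $S$.

Fix such $t$ and $S$, and let arc $a$ join $u\in S$ and $v\notin S$. Comparing $S$ with $S\setminus\{u\}$ and with $S\cup\{v\}$ gives
$$w_um(\pi_u)\ge F(s)-F(s-w_u),\qquad w_vm(\pi_v)\le F(s+w_v)-F(s).$$
By (3) and (1), it follows that $\pi_u-\pi_v\ge\delta_a$. Hence, the flow leaving $S$ through $a$ is at least as large as in the stationary flow of the current scenario $b(t)$. Summing over the cut shows that the total outflow is at least $\sum_{v\in S}b_v(t)$. This is also true for $S=\emptyset$ and $S=V$. Thus, $e'(t)\le0$, and so $e\le0$ at all times.

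For $S=\{v\}$, we obtain $w_vm(\pi_v)\le F(w_v)\le w_vF'(0)$. Since $M_V=0$, the set $S=V\setminus\{v\}$ gives $-w_vm(\pi_v)\le F(W-w_v)\le-w_vF'(W)$. Finally, $|\pi_v|\le|m(\pi_v)|$ by (1). □

**Theorem 3.2.** *In the nodal model, the following holds for every network.*

(i) *We have $E\le\kappa\,(2^{n-1}-1)\,\delta$.*

(ii) *If $\delta_a\le\gamma\,(w_u+w_v)/2$ for all arcs $a=(u,v)$, then $E\le\kappa\gamma W/2$.*

*Proof.* (i) Let $\Sigma:=\{w(S):\emptyset\ne S\ne V\}$ and
$$F(x):=\kappa\delta\sum_{s\in\Sigma}\Big(\min\{x,s\}-\frac{xs}{W}\Big).$$
This function is concave and vanishes at $0$ and $W$. Its slope drops by $\kappa\delta$ at each point of $\Sigma$, which implies (3). The set $\Sigma$ is invariant under $s\mapsto W-s$. Therefore, $F'(0)=-F'(W)=\kappa\delta|\Sigma|/2$, and $|\Sigma|\le2^n-2$.

(ii) For $F(x):=\kappa\gamma\,x(W-x)/2$, the left-hand side of (3) equals $\kappa\gamma(w_u+w_v)/2$. □

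For linear networks, a much smaller factor suffices. We use the following theorem of Micchelli and Willoughby (1979): if $N$ is a symmetric and entrywise nonnegative matrix with eigenvalues $\nu_1\le\dots\le\nu_n$, then $(N-\nu_1I)\cdots(N-\nu_kI)$ is entrywise nonnegative for every $k$. The resulting expansion (4) is known from the theory of Markov chains; see Fill (2009) and Miclo (2010).

**Theorem 3.3.** *In the nodal model with linear storage and linear potential functions, $E\le(n-1)\Delta$ holds.*

*Proof.* System (2) reads $\dot\pi=-\Lambda(\pi-z^{b(t)})$, where $\Lambda$ is the weighted Laplacian multiplied from the left by $\operatorname{diag}(w)^{-1}$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n=0$ be its eigenvalues, and set
$$P_k:=\prod_{j=1}^k(I-\Lambda/\lambda_j),\qquad k=0,\dots,n-1.$$
For large $c$, conjugation by $\operatorname{diag}(w)^{1/2}$ turns $cI-\Lambda$ into a symmetric nonnegative matrix. By the cited theorem, each $P_k$ is nonnegative. Its rows sum to one because $\Lambda\mathbb 1=0$. Moreover, $\Lambda P_k=\lambda_{k+1}(P_k-P_{k+1})$ for $k\le n-2$, and $\Lambda P_{n-1}=0$.

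Consider the Markov chain on $\{0,\dots,n-1\}$ that starts in $0$ and jumps from $k$ to $k+1$ at rate $\lambda_{k+1}$. Let $p_k(t)$ be the probability of state $k$ at time $t$. Then
$$e^{-t\Lambda}=\sum_{k=0}^{n-1}p_k(t)P_k, \tag{4}$$
since both sides solve $\dot X=-\Lambda X$ with $X(0)=I$. Variation of constants yields
$$\pi(t)=\sum_{k=0}^{n-2}\int_0^t\lambda_{k+1}p_k(s)\,(P_k-P_{k+1})\,z^{b(t-s)}\,ds.$$
Each entry of $(P_k-P_{k+1})z^b$ is a difference of two convex combinations of the entries of $z^b$, so its absolute value is at most $\Delta$. The claim follows from $\int_0^\infty\lambda_{k+1}p_k(s)\,ds=1$ for $k\le n-2$. □

## 4. Lower Bounds on Tree-Shaped Networks

In this section, we show that Theorems 3.2(i) and 3.3 are optimal for linear storage. Afterward, we prove that exponential growth also occurs for the Weymouth law.

**4.1. General Potential Functions.** The first construction uses arcs that almost saturate. The loads can then imitate valves.

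**Theorem 4.1.** *Let $n\ge2$ and $c<2^{n-1}-1$. There is a star with $n$ nodes, linear storage, and suitable potential functions, volumes, and capacities such that $E>c\delta$.*

*Proof.* Let $v_1,\dots,v_{n-1}$ be the leaves, with capacities $[-1,1]$. Let $v_n$ be the center, with capacities $[-(n-1),n-1]$. Node $v_i$ has volume $\varepsilon^i$, where $0<\varepsilon\le1/2$. All arcs have the law
$$\varphi_\eta(x):=\max\{-1,\min\{1,x\}\}+\eta x.$$
For $\eta>0$, its inverse is a potential function, and $\delta\le1$. For a fixed load profile, the solution depends continuously on $\eta\ge0$. It thus suffices to reach a potential of $2^{n-1}-1-O(\varepsilon)$ for $\eta=0$. By continuity and Theorem 3.2, all potentials for $\eta=0$ are bounded in absolute value by $R:=2^{n-1}$.

If leaf $v_i$ receives the load $\varphi_0(\pi_{v_i}-\pi_{v_n})$, its potential stays constant and it has no net effect on the center. Apply this rule to all leaves but one, and give the remaining leaf the load $1$ or $-1$. For adjacent nodes $u$ and $v$, this moves mass from $u$ to $v$ at the rate $1-\varphi_0(\pi_v-\pi_u)$ and changes no other potential. The rate is positive as long as $\pi_v-\pi_u<1$.

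We claim that there are constants $C_j$, independent of $\varepsilon$, with the following property for $0\le j\le n-2$. Let $u$ and $v$ be distinct nodes among $v_1,\dots,v_{n-j}$, adjacent if $j=0$. From any reachable state, one can then reach a state with
$$\pi_v-\pi_u\ge2^j-C_j\varepsilon,$$
changing only the potentials of $u$, $v$, and the last $j$ nodes.

The case $j=0$ has just been shown, with $C_0=1$. For $j\ge1$, let $x:=v_{n-j+1}$. A *round* applies the claim for $j-1$ first to $(u,x)$ and then to $(x,v)$. Let $d$ be the decrease of $\pi_x$ in the second half of the round. After the round,
$$\pi_v-\pi_u\ge2^j-2C_{j-1}\varepsilon-d.$$
If $d\le(4R+1)\varepsilon$, we are done, with $C_j:=2C_{j-1}+4R+1$. Otherwise, $v$ has gained mass at least $\varepsilon w_x$, because the last $j-1$ nodes have total volume at most $2\varepsilon w_x$ and take up at most $4R\varepsilon w_x$. Since $\pi_v$ is bounded, this can only happen in finitely many consecutive rounds. The claim follows.

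Now apply the claim to $(v_i,v_{i+1})$ with $j=n-1-i$, successively for $i=1,\dots,n-1$. By conservation of mass, $\pi_{v_i}$ changes by at most $4R\varepsilon$ during the $i$th application. In the end, $\pi_{v_n}\ge\sum_{j=0}^{n-2}2^j-O(\varepsilon)$. □

**4.2. Switched Trees.** For linear and Weymouth arcs, we use two operations instead of valves. They are versions of classical averaging and singular perturbation; cf. Khalil (2002). We include the proofs because our flow laws are not Lipschitz continuous.

A *switched tree* consists of a tree, a finite set of *modes*, and, for each arc $a$ and mode $i$, a continuous and strictly increasing function $\Phi^i_a$ that has a zero. Given volumes and conductances $g_a>0$, its dynamics in mode $i$ are (2) with $b=0$ and $q_a=g_a\Phi_a^i(\pi_u-\pi_v)$. A *schedule* selects a mode at each time in $[0,T]$ and has finitely many switches. The *height* of a switched tree is the supremum of $\pi_v(t)$ over all volumes, conductances, schedules, nodes, and times.

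A tree network with laws $g_a\varphi$ and piecewise constant loads is of this form. A scenario with stationary flows $g_af_a$ corresponds to the mode $\Phi_a=\varphi-f_a$.

Each mode $i$ has a state $\zeta^i$ in which all flows vanish. By Lemma 2.3, applied to $\zeta^i+c\mathbb 1$, the norm $\|\pi-\zeta^i\|_\infty$ does not increase during mode $i$. For a fixed schedule, the potentials are therefore bounded independently of the volumes and conductances.

*Mixing* two modes $i$ and $j$ means adding the mode with the functions $(\Phi^i_a+\Phi^j_a)/2$.

**Lemma 4.2.** *Mixing does not change the height.*

*Proof.* Fix a trajectory $\pi$ that uses the new mode. Split each interval spent in that mode into $2\nu$ equal parts, and alternate between $i$ and $j$ on them. Stop the resulting trajectory if its distance from $\pi$ reaches $1$. The stopped trajectories are uniformly Lipschitz. On the split intervals, the indicator functions of both modes converge weakly to $1/2$ as $\nu\to\infty$. Hence, every uniform limit solves the equation of $\pi$ up to the limiting stopping time, and it equals $\pi$ there by uniqueness. It follows that no stopping occurs for large $\nu$ and that the trajectories converge to $\pi$. □

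Let arc $e$ join the nodes $x$ and $v$. Let $o^i$ be the value of $\pi_x-\pi_v$ at which $e$ carries no flow in mode $i$. *Absorbing $x$ into $v$* means deleting $x$ and $e$, attaching the other arcs of $x$ to $v$, and replacing $\pi_x$ by $\pi_v+o^i$ in their flow laws.

**Lemma 4.3.** *Let $\pi$ be a trajectory on $[0,T]$ of the tree obtained by absorbing $x$ into $v$. Let $\pi^\varepsilon$ be the trajectory of the original tree for the same data together with $w_x=\varepsilon$ and $g_e=1/\varepsilon$. As $\varepsilon\to0$, we have $\pi^\varepsilon_u\to\pi_u$ uniformly for $u\ne x$, and $\pi^\varepsilon_x(T)\to\pi_v(T)+o^i$, where $i$ is the last mode. In particular, absorbing does not increase the height.*

*Proof.* The potentials, and thus the flows on all arcs except $e$, are bounded uniformly in $\varepsilon$. Let $y:=\pi^\varepsilon_x-\pi^\varepsilon_v$, and write the flow from $x$ to $v$ in mode $i$ as $\Phi(y)/\varepsilon$. Then
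$$\dot y=-\frac{\Phi(y)/\varepsilon+O(1)}{\varepsilon\,m'(\pi^\varepsilon_x)}-\frac{\Phi(y)/\varepsilon+O(1)}{w_v\,m'(\pi^\varepsilon_v)}.$$
Outside any fixed neighborhood of $o^i$, the value $y$ moves toward $o^i$ at a speed that tends to infinity. Hence, $y\to o^i$ on each interval of mode $i$, except possibly at its left end.

The functions $m(\pi_u^\varepsilon)$ for $u\notin\{x,v\}$ and $w_vm(\pi_v^\varepsilon)+\varepsilon m(\pi^\varepsilon_x)$ are uniformly Lipschitz, because their derivatives do not involve arc $e$. Along subsequences, all $\pi_u^\varepsilon$ with $u\neq x$ therefore converge uniformly. By dominated convergence, the limit solves the equations of the smaller tree. It equals $\pi$ by uniqueness. □

**Theorem 4.4.** *Let $n\ge2$ and $c<n-1$. For every storage function, and for both the linear and the Weymouth law, there is a star with $n$ nodes and $E>c\Delta$.*

*Proof.* Let $\varphi(x)=x$ or $\varphi(x)=\operatorname{sgn}(x)\sqrt{|x|}$. Consider a star with an entry at the center and exits $1,\dots,k$ at the leaves. Exit $i$ has capacity $g_i$, its arc has the law $g_i\varphi$, and the entry has capacity $\sum_ig_i$. Then $\Delta=1$ for $k\ge1$. In mode $0$ there is no load, and in mode $i\ge1$ only exit $i$ withdraws, at full capacity.

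We show by induction that the center can exceed any level below $k$, for suitable volumes and conductances. This is trivial for $k=0$. For $k\ge1$, absorb the center into leaf $k$. In the modes $0,\dots,k-1$, the result is the star with $k-1$ leaves. Bring its center above a given level $c'<k-1$, and append mode $k$ for so short a time that it stays above $c'$. By Lemma 4.3 with $o^k=1$, the original center exceeds $c'+1$ for small $\varepsilon$. □

**4.3. The Weymouth Law.** From now on, $\varphi(x):=\operatorname{sgn}(x)\sqrt{|x|}$. Let $\xi$ be a random variable with finitely many values. We say that an arc $(x,y)$ has *offset* $\xi$ in a mode if its flow from $x$ to $y$ is $g\,\mathbb E\,\varphi(\pi_x+\xi-\pi_y)$. Mixing two modes mixes the distributions of their offsets.

The flow vanishes at $\pi_y-\pi_x=M(\xi)$, where $M(\xi)$ is defined by $\mathbb E\,\varphi(\xi-M(\xi))=0$. Since $\varphi$ is odd and homogeneous, $M(o+D\xi)=o+DM(\xi)$ for all $o,D\in\mathbb R$. Let $\chi_p$ equal $1$ with probability $p$ and $0$ otherwise. Solving $p\sqrt{1-M}=(1-p)\sqrt M$ gives
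$$M(\chi_{1/2})=\tfrac12,\qquad M(\chi_{1/4})=\tfrac1{10}. \tag{5}$$
For a linear law, the second value would be $1/4$. The next proof turns this discrepancy into an amplifier.

**Theorem 4.5.** *For every storage function and every integer $s\ge0$, there is a tree with $n=6s+2$ nodes, maximum degree at most three, Weymouth arcs, one entry, and one exit such that*
$$E>\tfrac12\left(\tfrac{41}{40}\right)^{s}\Delta.$$
*It suffices to use load profiles that alternate between zero load and full load.*

*Proof.* Start with one arc between an exit $\ell_0$ and an entry $r_0$. In stage $j=1,\dots,s$, write $(\ell,r):=(\ell_{j-1},r_{j-1})$. Add six new nodes $\ell',x,y,u,v,r'$ and the paths
$$\ell-\ell',\qquad r-x-y,\qquad r-u-v-r',$$
and set $(\ell_j,r_j):=(\ell',r')$. Arc $a$ has the law $g_a\varphi$. The capacities of the entry and the exit equal the conductance of the first arc. No other arc carries stationary flow, so $\Delta=1$. Zero load and full load define two modes, and we bound the height of this switched tree.

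Suppose that the earlier stages have been processed and that two modes remain, with the following properties. The nodes $\ell$ and $r$ are adjacent, and the flow between them vanishes at $\pi_r-\pi_\ell=o$ in one mode and at $o+D$ in the other. All other arcs have offset $0$ in both modes. Initially, this holds with the values $0$ and $1$.

Call the first mode the *base mode* and the second one the *current mode*. In the following table, "mix" means that the mixture of the base mode and the current mode becomes the new current mode. The table lists all offsets of the current mode that may be nonzero. Those of the base mode are obtained by setting $D=0$. Each row follows from the previous one and (5).

| Operation | First offset | Second offset |
|---|---|---|
| absorb $r$ into $\ell$ | $(\ell,x)$: $o+D$ | $(\ell,u)$: $o+D$ |
| mix | $(\ell,x)$: $o+D\chi_{1/2}$ | $(\ell,u)$: $o+D\chi_{1/2}$ |
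| absorb $x$ into $\ell$ | $(\ell,y)$: $o+\frac D2$ | $(\ell,u)$: $o+D\chi_{1/2}$ |
| mix | $(\ell,y)$: $o+\frac D2\chi_{1/2}$ | $(\ell,u)$: $o+D\chi_{1/4}$ |
| absorb $u$ into $\ell$ | $(\ell,y)$: $o+\frac D2\chi_{1/2}$ | $(\ell,v)$: $o+\frac D{10}$ |
| absorb $\ell$ into $y$ | $(y,\ell')$: $-o-\frac D4$ | $(y,v)$: $-\frac{3D}{20}$ |
| mix | $(y,\ell')$: $-o-\frac D4\chi_{1/2}$ | $(y,v)$: $-\frac{3D}{20}\chi_{1/2}$ |
| absorb $v$ into $y$ | $(y,\ell')$: $-o-\frac D4\chi_{1/2}$ | $(y,r')$: $-\frac{3D}{40}$ |
| mix | $(y,\ell')$: $-o-\frac D4\chi_{1/4}$ | $(y,r')$: $-\frac{3D}{40}\chi_{1/2}$ |
| absorb $y$ into $\ell'$ | $(\ell',r')$: $o+\frac D{40}-\frac{3D}{40}\chi_{1/2}$ | none |

In the final current mode, the flow between $\ell'$ and $r'$ vanishes at
$$\pi_{r'}-\pi_{\ell'}=o+\frac D{40}-\frac{3D}{80}=o-\frac D{80}.$$
Along the same sequence of absorptions, we also form the mixtures with the roles of the two original modes exchanged. This yields a mode with the value $o+D+D/80$. We keep only these two modes. They have the required properties for the next stage, and the interval between their values has been stretched by $41/40$ about its midpoint.

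After $s$ stages, a single arc remains, and one of its modes has the value $\frac12+\frac12(41/40)^s$. Applying Lemma 4.3 to this arc shows that its height is at least this value. None of our operations increased the height, so the same bound holds for the original tree. □

By Theorems 3.2 and 4.5, the optimal safety factor for Weymouth networks with at most $n$ nodes and fixed $m$ is $2^{\Theta(n)}$.

## 5. Networks with Distributed Linepack

We now let the pipes themselves store the gas. We first transfer Theorem 3.2(ii) to this setting and then show that Theorem 3.2(i) has no counterpart.

**5.1. The Friction-Dominated Model.** Pipe $a$ has a length $L_a$, a cross section $\sigma_a>0$, and a friction coefficient $\beta_a>0$ per unit length. The pair $(\sigma_a,\beta_a)$ is its *size*, and $W_a:=\sigma_aL_a$ is its volume. On each pipe, we consider
$$\sigma_a\,\partial_tm(\pi)+\partial_xq=0,\qquad \partial_x\pi=-\beta_a\,q|q|. \tag{6}$$
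The potential is continuous at the nodes, and the net outflow at node $v$ is $b_v(t)$. With $m$ as in Example 2.1, these are the friction-dominated isothermal gas equations. Their steady states are those of Section 2.1 with $\psi_a(q)=\beta_aL_aq|q|$.

Let $\Gamma$ be the union of the pipes, and let $X$ be the space of continuous functions on $\Gamma$ with weak derivative in $L^{3/2}$. A *solution* is a function $\pi\in L^\infty(0,T;X)$ with $\partial_t\pi\in L^2((0,T)\times\Gamma)$ such that, for almost all $t$ and all $\eta\in X$,
$$\int_\Gamma\big(\sigma\,\partial_tm(\pi)\,\eta-q\,\partial_x\eta\big)\,dx=\sum_{v\in V}b_v(t)\eta(v),\qquad q:=-\varphi(\partial_x\pi/\beta). \tag{7}$$
Such functions are continuous in $(t,x)$. A *subsolution* satisfies (7) with "$\le$" for all $\eta\ge0$. For piecewise smooth functions, it suffices that $\sigma\partial_tm(\pi)+\partial_xq\le0$ on each pipe and that the net outflow at each node $v$ is at most $b_v$.

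Existence and comparison for equations of this type are standard; cf. Alt and Luckhaus (1983) and Misra et al. (2020). The new part of the next lemma is the bound (8).

**Lemma 5.1.** *A subsolution that lies below a solution at some time does so at all later times. For every Lipschitz continuous load profile, there is a unique solution with $\pi(0,\cdot)=0$, and it satisfies*
$$|\pi|\le\frac\kappa2\,\Big(\max_{a\in A}\frac{\delta_a}{W_a}\Big)\sum_{a\in A}W_a. \tag{8}$$

*Proof.* Let $\hat\pi$ be a subsolution with flow $\hat q$. Subtract the two versions of (7) and take $\eta=\min\{1,(\hat\pi-\pi)_+/\varepsilon\}$. Monotonicity of $\varphi$ gives $(\hat q-q)\,\partial_x\eta\le0$. Letting $\varepsilon\to0$ shows that $\int_\Gamma\sigma\,(m(\hat\pi)-m(\pi))_+\,dx$ does not increase. This proves comparison and uniqueness.

For existence, divide pipe $a$ into $\lceil W_a/h\rceil$ equal pieces, and give every resulting node the volume $h$. Let $\pi^h$ be the piecewise linear interpolation of the solution of (2) on this network. Subdivision does not change the stationary flows. Thus, Theorem 3.2(ii) applies with $\gamma=\max_a\delta_a/W_a$ and yields (8) for $\pi^h$, up to a factor $1+O(h)$. Multiplying (2) by $\dot\pi_v^h$ and summing gives
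$$\sum_vh\,m'(\pi^h_v)(\dot\pi_v^h)^2+\frac d{dt}\int_\Gamma\frac{2}{3\sqrt\beta}\,|\partial_x\pi^h|^{3/2}dx=\sum_vb_v\dot\pi^h_v.$$
The time integral of the right-hand side is bounded, by integration by parts. Hence, $\pi^h$ is bounded in $L^\infty(0,T;X)$, and $\partial_t\pi^h$ is bounded in $L^2$.

Along a subsequence, $\pi^h\to\pi$ uniformly and $q^h\to q$ weakly in $L^3$, and the integral identity in (7) holds in the limit. Testing the discrete and the limit equation with $\pi^h$ and $\pi$, respectively, shows that $\iint q^h\partial_x\pi^h\to\iint q\,\partial_x\pi$. Minty's monotonicity argument then gives $q=-\varphi(\partial_x\pi/\beta)$. □

**Corollary 5.2.** *Suppose that a sizing satisfies*
$$\kappa\,\Big(\max_{a\in A}\frac{\delta_a}{W_a}\Big)\sum_{a\in A}W_a\le\bar\pi-\underline\pi \tag{9}$$
*and that the network starts at rest midway between the potential bounds. Then no Lipschitz continuous load profile leads to a violation of these bounds.*

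On a tree, $\delta_a=\beta_aL_a\max_{b\in B}(q_a^b)^2$, and the maximum does not depend on the sizing. Thus, (9) is an explicit finite condition on the pipe sizes. It involves the volume of the whole network and can be much stronger than $\Delta\le\bar\pi-\underline\pi$. We show next that no condition on $\Delta$ alone can replace it.

**5.2. A Tree with Five Pipes.** The network $\Gamma(Q,L)$ has an entry $v_0$ with capacity $2Q$ and two exits $v_1,v_2$ with capacity $Q$ each. A *feeder* of length $1$ and friction coefficient $\beta_i^{\mathrm f}$ leads from $v_0$ to $v_i$, $i=1,2$. In addition, an *idle pipe* of length $L$ and size $(\sigma_i,\beta_i)$ starts at each of $v_0,v_1,v_2$. It ends in a node without load, and its coordinate $x$ is the distance from $v_i$.

The idle pipes carry no stationary flow. Hence,
$$\Delta=Q^2\max\{\beta_1^{\mathrm f},\beta_2^{\mathrm f}\}$$
does not depend on $L$, and the single scenario of full load is a feasible design set.

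The idea of the construction is as follows. We increase the withdrawal at both exits, then reduce it at $v_1$, and then reduce it at $v_2$. Each of these three steps lifts one node $v_\iota$ by one unit relative to the other two. To conserve mass, all three nodes sink at the same time by some amount $\theta_\iota$. For the Weymouth law, these three amounts add up to less than one, so the cycle raises all three nodes. It can be repeated on ever shorter initial sections of the idle pipes.

We first normalize. Let $\omega:=Q^2\min\{\beta_1^{\mathrm f},\beta_2^{\mathrm f}\}/2$. We measure potentials in units of $\omega$, and flows and time in units of $\sqrt\omega$. This preserves (6) and (1), with $m(\pi)$ replaced by $m(\omega\pi)/\omega$. In the new units, the withdrawals $(z_i/\beta_i^{\mathrm f})^{1/2}$ respect the capacities for all $z_i\in[0,2]$. For any given $k>0$, uniform continuity of $m'$ ensures that
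$$|m'(\pi)-m'(\tilde\pi)|\le k\quad\text{whenever}\quad|\pi-\tilde\pi|\le1/k, \tag{10}$$
provided that $Q$ is small enough.

Next, set $a_i:=(3\sigma_i/\beta_i)^{1/3}$. Since $x\mapsto x^{3/2}$ is strictly superadditive,
$$\frac{a_\iota^{3/2}}{a_\iota^{3/2}+\big(\sum_{i\ne\iota}a_i\big)^{3/2}}<\frac{a_\iota^{3/2}}{a_0^{3/2}+a_1^{3/2}+a_2^{3/2}},\qquad\iota=0,1,2.$$
Fix $\theta_\iota$ strictly between the two sides. Then
$$\varepsilon_0:=1-\theta_0-\theta_1-\theta_2>0,\qquad a_\iota(1-\theta_\iota)^{2/3}<\theta_\iota^{2/3}\sum_{i\ne\iota}a_i. \tag{11}$$

A *step* is specified by levels $h\in\mathbb R^3$, a type $\iota\in\{0,1,2\}$, a scale $\lambda>0$, and a starting time $t_0$. We set $s_\iota:=1-\theta_\iota$ and $s_i:=-\theta_\iota$ for $i\neq\iota$. With $\mu:=m'(h_0)$, the step runs over the times $t=t_0+\mu\lambda^{3/2}\tau$ for $\tau\in[0,1]$. Exit $i$ withdraws
$$f_i(\tau):=\big(z_i(\tau)/\beta_i^{\mathrm f}\big)^{1/2},\qquad z_i(\tau):=h_0-h_i+(s_0-s_i)\tau^2,$$
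and the entry supplies $f_1+f_2$. The step is *admissible* if each $z_i$ is one of the functions $\tau^2$, $1+\tau^2$, $2-\tau^2$, $1$, and $2$. The loads then lie in $B$, and $f_i$ and $f_i'$ are bounded.

For a small parameter $k>0$, let $P[h,\lambda]$ be the function on $\Gamma$ that equals $h_i-\beta_ik^2x/\lambda$ on idle pipe $i$ and is affine on the feeders.

**Lemma 5.3.** *There are constants $C,K>1$ and $k_0\in(0,1)$, depending only on the five pipe sizes and on $\kappa$, with the following property. Let $k\le k_0$ and $k^{-2}\le\lambda\le kL$, and let (10) hold. If a solution satisfies $\pi\ge P[h,\lambda]$ at the beginning of an admissible step, then at its end*
$$\pi\ge P\big[h+s-3Ck\mathbb 1,\ k^2\lambda/K^2\big].$$

*Proof.* We construct a subsolution. All constants hidden in $O(\cdot)$ depend only on the pipe sizes and on $\kappa$. We first choose $C$ large compared with these constants, and then $k_0\le1/C$ small.

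*Explicit solutions.* Let $c_i:=\operatorname{sgn}(s_i)\,a_i|s_i|^{2/3}$ and $\alpha_i:=\sigma_is_i/c_i>0$. By (11), $\bar c:=-(c_0+c_1+c_2)$ is positive. With $\tau_0:=4k/\bar c$, define for $y\ge0$
$$U_i(y,\tau):=\frac{s_i(\tau+\tau_0)^2}{(1+\alpha_iy)^3},\qquad J_i(y,\tau):=\frac{c_i(\tau+\tau_0)}{(1+\alpha_iy)^2}.$$
These are separable solutions of a kind familiar from fast diffusion; cf. Vázquez (2006). Direct computation gives
$$\sigma_i\,\partial_\tau U_i+\partial_yJ_i=0,\qquad\partial_yU_i=-\beta_iJ_i|J_i|,\qquad\sum_{i=0}^2\big(J_i(0,\tau)+k\big)\le-k. \tag{12}$$

*Definition of the subsolution.* We prescribe the flow
$$\hat q:=\begin{cases}\lambda^{-1/2}\big(J_i(x/\lambda,\tau)+k\big)&\text{on idle pipe } i,\\[2pt] f_i(\tau)+\lambda^{-1/2}\big(J_i(0,\tau)+k+\tfrac k2(1-x)\big)&\text{on feeder } i,\end{cases}$$
and the entry potential $\hat\pi(v_0):=h_0+s_0\tau^2-Ck(1+\tau)$. Since $\Gamma$ is a tree, the equation $\partial_x\hat\pi=-\beta\hat q|\hat q|$ now defines a continuous function $\hat\pi$.

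On feeder $i$, both $\hat q-f_i$ and its $\tau$-derivative are $O(k)$, because $\lambda^{-1/2}\le k$. Therefore,
$$\hat\pi=(1-x)(h_0+s_0\tau^2)+x(h_i+s_i\tau^2)-Ck(1+\tau)+O(k). \tag{13}$$
For the idle pipes, note that the function $J\mapsto(J+k)|J+k|-J|J|-k^2$ vanishes at $0$ and has a derivative of absolute value at most $2k$. Moreover, $J_i$ and $\partial_\tau J_i$ are integrable in $y$, and $U_i(0,\tau)=s_i\tau^2+O(k)$. With $y=x/\lambda$, we obtain from (12) that
$$\hat\pi=h_i+U_i(y,\tau)-\beta_ik^2y-Ck(1+\tau)+O(k) \tag{14}$$
on idle pipe $i$. For the same reasons, the $\tau$-derivatives of the remainders in (13) and (14) are $O(k)$ as well, uniformly in $x$.

*Node inequalities.* The net outflow at exit $i$ equals $-f_i$. At the entry, it is
$$f_1+f_2+\lambda^{-1/2}\Big(k+\sum_{i=0}^2\big(J_i(0,\tau)+k\big)\Big)\le f_1+f_2$$
by (12). At the far end of an idle pipe, $y\ge1/k$ and thus $J_i=O(k^2)$. Hence, $\hat q\ge0$ there, and the net outflow of the end node is nonpositive.

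*Pipe inequalities.* On a feeder, (13) gives
$$\sigma\,\partial_tm(\hat\pi)+\partial_x\hat q=O(\lambda^{-3/2})-\tfrac k2\lambda^{-1/2}\le0,$$
where we used $\lambda^{-1}\le k^2$. On idle pipe $i$, (12) and (14) give
$$\frac{\lambda^{3/2}}{\sigma_i}\big(\sigma_i\,\partial_tm(\hat\pi)+\partial_x\hat q\big)=\Big(\frac{m'(\hat\pi)}\mu-1\Big)\partial_\tau U_i+\frac{m'(\hat\pi)}\mu\big(-Ck+O(k)\big).$$
If $y\le1/k$, then $|\hat\pi-h_0|=O(1)$, and the first term on the right is $O(k)$ by (10). If $y\ge1/k$, it is $O(k^3)$ by the decay of $U_i$. Since $m'(\hat\pi)/\mu\in[1/\kappa,\kappa]$, the right-hand side is at most $-Ck/\kappa+O(k)\le0$. Thus, $\hat\pi$ is a subsolution.

*Comparison.* At $\tau=0$, we have $U_i=O(k^2)$. Hence, (13) and (14) show that $\hat\pi\le P[h,\lambda]\le\pi$. By Lemma 5.1, $\hat\pi\le\pi$ also holds at $\tau=1$. At that time, (13) shows that on the feeders $\hat\pi$ is at least the affine interpolation of the values $h_i+s_i-3Ck$. Finally, choose $K>1$ as an upper bound for all $|J_i|+1$. Then $|\partial_x\hat\pi|\le\beta_iK^2/\lambda$ on idle pipe $i$, which gives the claimed bound there. □

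Iterating this lemma shows that the excursion is unbounded.

**Theorem 5.4.** *Fix arbitrary sizes for the five pipes. There are positive constants $Q_0,L_0,C_1,C_2$, depending only on these sizes, on $\kappa$, and on the modulus of continuity of $m'$, such that the following holds for all $0<Q\le Q_0$ and $L\ge L_0$. On $\Gamma(Q,L)$, there is a load profile with $b(0)=0$ and Lipschitz constant at most $C_2L^{-3/4}$ for which the solution of (6) starting at rest satisfies*
$$\pi(T,v_0)\ \ge\ C_1\,\Delta\,\log L.$$

*Proof.* Fix $k\le k_0$ with $9Ck\le\varepsilon_0/2$, and choose $Q_0$ such that (10) holds. Let $L\ge k^{-4}$. We start with $h=0$ and $\lambda=kL$, so that $\pi(0,\cdot)=0\ge P[h,\lambda]$. We perform one step of type $0$, followed by cycles of three steps of the types $0,1,2$. After each step, we update $h$ and $\lambda$ as in Lemma 5.3.

In the first step, $z_1=z_2=\tau^2$. In the three steps of each cycle, the pair $(z_1,z_2)$ is
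$$(1+\tau^2,\,1+\tau^2),\qquad(2-\tau^2,\,2),\qquad(1,\,2-\tau^2).$$
Thus, all steps are admissible, and the loads are continuous in time. By (11), each cycle increases all three levels by $\varepsilon_0-9Ck\ge\varepsilon_0/2$.

We perform complete cycles as long as their scales satisfy $\lambda\ge\sqrt L\ge k^{-2}$. Each step multiplies $\lambda$ by the constant $k^2/K^2$. For large $L$, the number of cycles is therefore at least a constant multiple of $\log L$, and so is the final level $h_0\le\pi(T,v_0)$. The time derivative of the loads is $O(\lambda^{-3/2})=O(L^{-3/4})$.

Returning to the original units does not change this derivative, since flows and time have the same unit. It multiplies the potentials by $\omega$, which is a fixed positive multiple of $\Delta$. □

We can now state our main result for discrete arc sizing.

**Theorem 5.5.** *Let a finite nonempty set of pipe sizes, a storage function, potential bounds $\underline\pi<\bar\pi$, and a ramp limit $\rho>0$ be given. Then there are $Q,L>0$ such that $\Gamma(Q,L)$ has the following two properties.*

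(i) *Every sizing is feasible for all scenarios of $B$ in the stationary model.*

(ii) *For every sizing and every constant initial potential in $[\underline\pi,\bar\pi]$, there is a load profile in $B$ with $b(0)=0$ and Lipschitz constant at most $\rho$ for which the solution of (6) violates the potential bounds.*

*Moreover, $Q$ can be chosen arbitrarily small, so that (i) holds with an arbitrarily large safety margin.*

*Proof.* There are only finitely many sizings. Changing the initial potential shifts $m$, which affects neither $\kappa$ nor the modulus of continuity of $m'$. The constants of Theorem 5.4 can thus be chosen uniformly. Take $Q\le Q_0$ so small that $\Delta\le\bar\pi-\underline\pi$ for all sizings. This gives (i) for every $L$. Then take $L\ge L_0$ so large that $C_2L^{-3/4}\le\rho$ and $C_1\Delta\log L>\bar\pi-\underline\pi$ for all sizings. Theorem 5.4 gives (ii). □

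## 6. Conclusion

We compared stationary robust feasibility with feasibility under loads that vary within the same scenario set. With nodal storage, a safety factor always exists. For linear storage, its optimal value is $n-1$ for linear potential functions and exponential in $n$ for the Weymouth law. With linepack along the pipes, no safety factor exists even for five pipes and arbitrarily slow load changes. A transient guarantee must therefore use information that $\Delta$ does not contain, such as the pipe volumes in (9).

Several questions remain open. For the Weymouth law, we only locate the base of the exponential between $(41/40)^{1/6}$ and $2$. On the five-pipe tree, our bounds on the excursion are of order $\log L$ from below and of order $L$ from above. Finally, all loads are prescribed in our setting. If the entry of the five-pipe tree is held at constant pressure instead, monotonicity excludes the overshoot. It would be useful to know how few pressure-controlled nodes a general tree needs for its stationary design set to remain valid in operation.
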